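# THE APPROXIMATION THRESHOLD OF PARTITIONED MIN-MAX PROBLEMS WITH MANY PACKING CONSTRAINTS IS A ONE-CONSTRAINT DUALITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partitioned min-max problem a defender deploys in many cells, and an attacker, who may mix strategies, replies subject to $k$ resource constraints. We allow any family of finite cell types with nonnegative data, arbitrary cell sizes, and arbitrary nonnegative resource matrices. For every such family we determine the best factor within which damage plus defense cost can be minimized in polynomial time, unless P = NP. It is the largest duality gap of the family's problems with *one* constraint. It is attained by one linear program followed by a search over one multiplier. Under the Exponential Time Hypothesis, no better factor is possible even in time $2^{k^{1-\delta}}$ times a polynomial. A corresponding theorem holds for prescribed defense budgets, up to an overrun of one cell's cost per budget.

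The threshold is $n$ for cells with $n$ defenses and $e/(e-1)$ for ordered defenses. The theory extends to Pearsall's continuous deployment model, with an arbitrarily small loss in the factor. There the threshold is $4\sqrt e/(4\sqrt e-1)$ for interceptors alone, and at most $5/4$ when shelters are added.

## PREFACE

This paper grew out of two reservations that Pearsall [19] expressed about his own multiplier method. He could guarantee global solutions only under a quasi-convexity condition, which he could not establish for his own example. He also expected the work to grow geometrically with the number of constraints. We ask what can be achieved when neither convexity nor a small number of constraints is available.

## CONTENTS

I. Introduction
II. The Partitioned Min-Max Problem (with Mixed Prices)
III. A Single Multiplier Method
IV. The Conversion of Duality Gaps
V. The Optimality of the Method
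VI. On Particular Families of Cells
VII. The ABM/Shelter Deployment Problem
VIII. Concluding Remarks

## I. INTRODUCTION

A defender distributes interceptors and shelters among cities. An attacker observes the deployment and then spends limited resources so as to do the most damage. Everett [9] and Pugh [20] proposed to separate such problems by cities, or cells, by placing prices on both players' resources. Owen [17] used duality to turn the problem into a pure minimization. Pearsall [19] allowed the attacker to mix tactics and gave sufficient conditions for the price calculation to be correct.

The remaining difficulty is that this minimization is not convex in the attacker's prices. A single price can be searched exhaustively, but a grid for $k$ prices grows geometrically with $k$.

Later work has concentrated on interdiction, in which a cell is either left open or completely protected. Burch et al. [4] and Chestnut and Zenklusen [6] trade damage against budget when the attacker's constraints have network or related structure. Dinitz and Gupta [7] obtain factors that depend on sparsity. For arbitrarily many packing constraints, the closest result is that of Chen, Wu and Zhang [5]. Whenever $1/\alpha+1/\beta=1$, they spend at most $\beta$ times the budget and concede at most $\alpha$ times the optimal damage, apart from the factor lost in solving the attacker's problem. Their hardness result, a factor $4/3$, concerns exact budgets.

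In this paper we find the threshold for every family of cells at once. The method solves a linear relaxation, uses its multipliers to merge the attacker's constraints into one, and solves the merged problem. It loses at most the duality gap of a one-constraint problem. Our main step is the converse: **every duality gap of a one-constraint problem can be converted into an NP-hard gap for problems with many constraints and the same types of cells.** Hence, unless P = NP, no polynomial algorithm has a better worst-case factor on any family. One special case is that the curve $1/\alpha+1/\beta=1$ cannot be improved.

Conversions of relaxation gaps into hardness are known for constraint satisfaction over finite domains. They are due to Raghavendra [21], Kumar et al. [14], and Ene, Vondrák and Wu [8], among others. Those results start from the hardness of unique games, a proof of which has been announced [16]. Their thresholds are suprema over instances with any number of variables. Our variables are continuous, we need only ordinary projection games, and the threshold is determined by problems in a single variable. Thresholds for whole classes of functions are also known for coverage [3] and congestion [18], in the line of Feige [10].

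Several ingredients are borrowed. The relaxation is the disjunctive hull of Balas [2], and the merged constraint is a surrogate constraint [11]. Rounding by solving a collapsed instance occurs in Raghavendra and Steurer [22].

Section II formulates the problem, and Section III states the main theorems and gives the method. Sections IV and V prove that it cannot be improved. Sections VI and VII compute thresholds.

## II. THE PARTITIONED MIN-MAX PROBLEM (WITH MIXED PRICES)

A *cell type* consists of:

1. A finite set $S$ of attacks, containing $0$. An attack $X$ is a nonnegative row vector listing quantities of $r$ inputs.
2. A finite set $T$ of defenses.
3. A payoff $H(X,Y)\ge0$ for $X\in S$, $Y\in T$.
4. A cost $B(Y)\ge0$, a vector with $l$ components.

Let $\Gamma$ be any family of types with a common $l$. A *$\Gamma$-problem* has a vector $c>0$ of $k$ attacker resources and cells $h=1,\dots,m$. Cell $h$ has a type in $\Gamma$, a size $\sigma_h>0$, and a nonnegative $r\times k$ matrix $A_h$. Its payoff is $\sigma_hH_h(X,Y)$, its defense cost is $\sigma_hB_h(Y)$, and an attack on it uses the resources $\sigma_hXA_h$. All data are rational and are listed explicitly.

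For a defense $Y=(Y_1,\dots,Y_m)$, let $B(Y)$ be the total cost. Let $D(Y)$ be the largest expected payoff of a mixed attack whose expected resource use is at most $c$. This is the convention of [19]; pure attacks are treated in Section V.

For a vector $p\ge0$ of input prices, put
$$H^*(p,Y)=\max_{X\in S}\{H(X,Y)-Xp\}.$$
This function is nonnegative and bounded. It is convex, nonincreasing and uniformly continuous in $p$. Linear programming duality gives
$$D(Y)=\min_{V\ge0}F(V,Y),\qquad F(V,Y)=c\cdot V+\sum_h\sigma_hH_h^*(A_hV,Y_h).\tag{1}$$

We consider two tasks.

- In the *budgeted problem* we minimize $D(Y)$ subject to $B(Y)\le b$. We assume that this is feasible and call the minimum $\mathrm{OPT}(b)$.
- In the *priced problem* the defender's resources have been converted to payoff units by fixed multipliers, as in Everett's method. Then $l=1$, and we seek $Z=\min_Y\{D(Y)+B(Y)\}$.

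A *divided defense* $\nu$ assigns to each cell a distribution $\nu_h$ on its defenses. We define $B(\nu)$ and $F(V,\nu)$ by taking expectations, and put $D(\nu)=\min_{V\ge 0}F(V,\nu)$. This amounts to cutting the cells into pieces that are defended differently, all in the attacker's view. Division does not change $Z$.

The relaxation mixes prices as well as defenses. A *plan* consists of a vector $V\ge0$ and, for each cell, a random pair $(p_h,Y_h)$ such that
$$p_h\ge0,\qquad E\,p_h\le A_hV.$$
The pairs have finite support, and all numbers are rational. The *damage* and *cost* of the plan are
$$d=c\cdot V+\sum_h\sigma_hE\,H_h^*(p_h,Y_h),\qquad g=\sum_h\sigma_hE\,B_h(Y_h).$$
By (1), every defense $Y$ gives a plan with $d=D(Y)$ and $g=B(Y)$.

Plans can be optimized by linear programming. Introduce $\nu_{hY}\ge0$, vectors $q_{hY}\ge0$, and numbers $f_{hY}$, subject to
$$\sum_Y\nu_{hY}=1,\qquad \sum_Yq_{hY}\le A_hV,\qquad f_{hY}\ge\nu_{hY}H_h(X,Y)-Xq_{hY}\quad(X\in S_h).\tag{2}$$
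The damage is $c\cdot V+\sum\sigma_hf_{hY}$ and the cost is $\sum\sigma_h\nu_{hY}B_h(Y)$. A plan gives a solution of (2) with $q_{hY}=E[p_h\mathbf 1_{Y_h=Y}]$. A solution gives a plan that draws $(q_{hY}/\nu_{hY},Y)$ with probability $\nu_{hY}$. Neither passage increases the damage or changes the cost.

Let $Z_0\le Z$ be the least value of $d+g$. By duality, $Z_0$ is the value of a game with the moves reversed. The attacker first allots inputs to cells, the defender then deploys, and the attacker may only mix attacks within each allotment. The gap between $Z$ and $Z_0$ thus measures the advantage of allocating last. The proofs do not use this interpretation.

A guessing game illustrates the gap. Take one cell of size 1 with $n$ free defenses and $n$ inputs. The attacks are $0$ and the unit vectors. The $j$th unit vector pays 1 against defense $j$, and all other payoffs are zero. Each input uses one unit of a single resource, and $c=1$. Clearly $Z=1$. But let $V=1/n$, let $Y$ be uniform, and let $p$ be the $Y$th unit vector. This plan has damage $1/n$.

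We can now define the thresholds. Both definitions refer only to $\Gamma$-problems with $k=1$.

1. $\rho(\Gamma)$ is the least $\rho\ge1$ such that $Z\le\rho Z_0$ in all these problems. It is $\infty$ if there is no such number.
2. A pair of rationals $\alpha,\beta\ge1$ is *admissible* if, in all these problems, every plan has a divided defense $\nu$ with $D(\nu)\le\alpha d$ and $B(\nu)\le\beta g$.

## III. A SINGLE MULTIPLIER METHOD

Call a task *hard* if both of the following hold:

- No polynomial algorithm performs it unless P = NP.
- Under the Exponential Time Hypothesis, no algorithm performs it in time $2^{k^{1-\delta}}$ times a polynomial, for any $\delta>0$.

The hypothesis implies that 3SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [13]. Write $B^{\max}$ for the componentwise maximum of the vectors $\sigma_hB_h(Y)$.

**Theorem 1.** *For every family $\Gamma$, the following hold for priced $\Gamma$-problems with any number $k$ of constraints.*

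*(a) If $\rho(\Gamma)$ is finite, the method below finds in polynomial time a defense with $D(Y)+B(Y)\le\rho(\Gamma)Z_0\le\rho(\Gamma)Z$.*

*(b) For every constant $1\le\rho<\rho(\Gamma)$, it is hard to find a defense with $D(Y)+B(Y)\le\rho Z$.*

*(c) For $0<\varepsilon\le1$, the factor $1+\varepsilon$ can be attained in time $(4e/\varepsilon)^k$ times a polynomial.*

**Theorem 2.** *For every family $\Gamma$ and rationals $\alpha,\beta\ge1$, consider the task of finding, in a budgeted $\Gamma$-problem, a defense with*
$$D(Y)\le\alpha\,\mathrm{OPT}(b),\qquad B(Y)\le\beta b+lB^{\max}.$$

*(a) If $(\alpha,\beta)$ is admissible, the method below performs it in polynomial time.*

*(b) If $(\alpha,\beta)$ is not admissible, it is hard.*

*(c) For $(\alpha,\beta)=(1+\varepsilon,1)$ with $0<\varepsilon\le 1$, it can be performed in time $(4e/\varepsilon)^k$ times a polynomial.*

The method does not depend on $\Gamma$. It has four steps.

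1. Use (2) to find a plan that minimizes $d+g$, or that minimizes $d$ subject to $g\le b$. Let $V^0$ be its multiplier vector.
2. List $t=0$ and all breakpoints $t>0$ of the piecewise linear functions $t\mapsto H_h^*(tA_hV^0,Y)$.
3. For each listed $t$, put $V=tV^0$. In the priced problem, minimize $F(V,Y)+B(Y)$ cell by cell. In the budgeted problem, find a basic solution of the linear program that minimizes $F(V,\nu)$ subject to $B(\nu)\le\beta b$. Then give each divided cell a defense with the least $H_h^*(A_hV,Y)$.
4. Return the defense for which the minimum in Step 3 was smallest.

*Proof of parts (a).* The list in Step 2 has polynomial length, so the method runs in polynomial time.

Form a merged problem with the same types and sizes, one resource of stock $c\cdot V^0$, and the columns $A_hV^0$ as matrices. If $V^0=0$, take stock 1. Its damage function is
$$D^0(\nu)=\min_{t\ge0}F(tV^0,\nu)\ \ge\ D(\nu),$$
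and the minimum is attained at a listed $t$.

The random pairs from Step 1, with multiplier 1, form a plan for the merged problem with the same $d$ and $g$. If $V^0=0$, use multiplier 0.

In the priced case, Steps 2 to 4 solve the merged problem exactly. Its value is at most $\rho(\Gamma)(d+g)=\rho(\Gamma)Z_0$.

In the budgeted case, admissibility gives a listed $t$ and a $\nu$ with $B(\nu)\le\beta b$ and
$$F(tV^0,\nu)\le\alpha d\le\alpha\,\mathrm{OPT}(b).$$
A basic solution has at most $m+l$ positive variables, so at most $l$ cells are divided. Rounding those cells does not increase $F$, and it adds at most $lB^{\max}$ to the cost. ∎

*Proof of parts (c).* Let $V^*$ be a basic optimal multiplier in (1) for an optimal defense. If $V^*\ne0$, one of polynomially many powers of two, $\Delta$, satisfies $\Delta\le c\cdot V^*<2\Delta$.

Round each $c_iV_i^*$ up to an integer multiple of $\varepsilon\Delta/k$. Since $H^*$ is nonincreasing, $F$ rises by at most $\varepsilon\Delta$, which is at most $\varepsilon$ times its former value. The $k$ integers sum to at most $2k/\varepsilon+k$. The number of such vectors is at most
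$$\binom{\lfloor2k/\varepsilon\rfloor+2k}{k}\le(4e/\varepsilon)^k.$$
Apply Steps 3 and 4 to all these vectors $V$ and to $V=0$. ∎

## IV. THE CONVERSION OF DUALITY GAPS

A plan cannot be carried out in its own problem, because every piece of a cell faces the same prices. With many resources, different pieces can draw on different resources and so face different prices. We shall build problems in which a satisfying assignment of a formula makes these prices reproduce the plan exactly. If there is no such assignment, the many prices will do hardly better than one.

**Theorem 3.** *Fix a one-constraint problem $P$, a plan for it with positive multiplier, damage $d$ and cost $g$, and a number $\varepsilon>0$. A 3SAT formula of size $N$ can be converted in polynomial time into a problem $P'$, with the same cell types and $k\le N^{1+o(1)}$ resources, such that:*

1. *If the formula is satisfiable, $P'$ has a defense with $D(Y)\le d$ and $B(Y)=g$.*
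2. *If it is not, then for every defense $Y$ of $P'$ there is a divided defense $\nu$ of $P$ with $B(\nu)=B(Y)$ and $D(\nu)\le D(Y)+\varepsilon$.*
3. *In $P'$ we have $lB^{\max}\le\varepsilon\mathbf 1$ and $kH^{\max}\le\varepsilon$, where $H^{\max}$ is the largest payoff of a single cell.*

A *projection game* is a distribution on edges $(v,u,\pi)$. Here $v$ is a left question, $u$ is a right question, and $\pi$ maps left labels to right labels. Its *value* is the maximum, over all labelings of the questions, of the probability that $\pi$ sends the label of $v$ to the label of $u$.

We require the following theorem of Moshkovitz and Raz [15]. For each fixed $\gamma>0$, a formula of size $N$ can be converted in polynomial time into a projection game with $N^{1+o(1)}$ equally likely edges and label sets of constant size. The value is 1 if the formula is satisfiable and at most $\gamma$ otherwise.

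We also use expanders. For each fixed $\theta>0$, regular graphs of constant degree whose nontrivial normalized eigenvalues are at most $\theta$ in absolute value can be built in polynomial time on any sufficiently large number of vertices [1].

The first step adds a mixing property of the kind used by Holmerin and Khot [12].

**Lemma 1.** *For each fixed $\gamma>0$, a formula can be converted in polynomial time into a projection game with $N^{1+o(1)}$ left questions, label sets of constant size, and the same alternative of values. In addition, every real function $s$ of the left question satisfies*
$$\operatorname{Var}\big(E[s(v)\mid u]\big)\le\gamma\operatorname{Var}s(v).\tag{3}$$

*Proof.* Let $J=\lceil2/\gamma\rceil$. Place an expander with eigenvalue bound $J^{-1/2}$ on the edge set of the Moshkovitz–Raz game. A new left question $v=(e_1,\dots,e_J)$ consists of $J$ independent random neighbors of a uniform old edge. Its label lists one old label for the left end of each $e_i$.

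To draw a new edge, draw $v$ and a uniform index $i$. Then draw a uniform old edge $e$ having the same left end as $e_i$. The right question consists of $i$ and the right end of $e$. The map applies $\pi_e$ to the $i$th entry of the label.

The size bounds are clear, and a perfect labeling gives a perfect labeling. For fixed $i$, the edge $e$ is uniform, and it is independent of $v$ given its left end. A new labeling therefore gives, for each $i$, a randomized old labeling with the same conditional probability of success. So the value does not increase.

For (3), assume $Es=0$. Put $s_i=E[s\mid e_i]$ and $Q=\sum_i\|s_i\|^2$, with $L^2$ norms. The eigenvalue bound gives $|E\,s_is_j|\le\|s_i\|\|s_j\|/J$ for $i\ne j$. Hence $\|\sum_is_i\|^2\le2Q$, and
$$Q=E\Big[s\sum_is_i\Big]\le\|s\|\sqrt{2Q}.$$
Thus $Q\le2\|s\|^2$. Given $i$, the right question depends on $v$ only through $e_i$. The left side of (3) is therefore at most $Q/J\le\gamma\|s\|^2$. ∎

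Now fix an integer $M\ge2$ and put $\gamma=M^{-4M-1}$. A *sample* is drawn as follows. Choose $j$ uniformly from $1,\dots,M$ and put $n=M^{2j}$. Draw a right question $u$. Then draw $n$ edges $(v_i,u,\pi_i)$, independently given $u$. The sample size is made random because multipliers are unbounded, and a few very large ones could be matched to any one fixed size.

**Lemma 2.** *Suppose that the game has value at most $\gamma$ and satisfies (3). Let numbers $V_{v\lambda}\ge0$ be given for all left questions $v$ and left labels $\lambda$. Put $s(v)=\sum_\lambda V_{v\lambda}$ and $t=E\,s(v)$. Let $\xi_z$, one for each right label $z$, be independent and identically distributed in $[0,1]$ with mean $a$, and independent of the sample. Then for $0<\eta\le1$,*
$$\Pr\Big\{\frac1n\sum_{i=1}^n\sum_\lambda V_{v_i\lambda}\,\xi_{\pi_i(\lambda)}>at+\eta\Big\}\le\frac{7t+8}{M\eta^2}.$$

*Proof.* Call $v$ *light* if $s(v)\le n/M$, *heavy* if $s(v)>nM$, and *medium* otherwise.

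By Markov's inequality, some $v_i$ is heavy with probability at most $t/M$.

The medium ranges $(M^{2j-1},M^{2j+1}]$ are disjoint for different $j$. So the medium terms contribute at most $t/M$ to the average in expectation. They contribute more than $\eta/2$ with probability at most $2t/(M\eta)$.

For the light terms, condition on $j$. Let $\tilde s$ equal $s$ on light questions and zero elsewhere. Put
$$q_i(z)=\sum_{\lambda:\pi_i(\lambda)=z}V_{v_i\lambda}$$
if $v_i$ is light, and $q_i=0$ otherwise. The light terms are $U_i=\sum_zq_i(z)\xi_z$. They satisfy $EU_i\le at$ and $EU_i^2\le tn/M$. Since the edges are independent given $u$,
$$\operatorname{Cov}(U_1,U_2)=a^2\operatorname{Var}\big(E[\tilde s\mid u]\big)+\operatorname{Var}(\xi)\,E\sum_zq_1(z)q_2(z).$$

The first term is at most $\gamma n^2$ by (3). To bound the second, label the questions independently at random. Give each light $v$ the label $\lambda$ with probability at least $V_{v\lambda}/n$. Give each $u$ the label $z$ with probability at least $E[q_2(z)\mid u]/n$. In both cases the required probabilities sum to at most 1. This labeling succeeds with probability at least $n^{-2}E\sum_zq_1(z)q_2(z)$. Hence the second term is also at most $\gamma n^2$.

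Since $\gamma n^2\le1/M$, the average of the $U_i$ has variance at most $(t+2)/M$. By Chebyshev's inequality it exceeds $at+\eta/2$ with probability at most $4(t+2)/(M\eta^2)$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 3.* Write $a_h$ for the single column of $A_h$. Change the unit of the resource so that the plan's multiplier is 1. Add a constant nonnegative vector to each $p_h$ so that $Ep_h=a_h$. This does not increase the damage.

Take the game of Lemma 1, with the constant $M$ chosen below. The problem $P'$ has a resource $(v,\lambda)$ for each left question of positive probability and each left label. Its stock is $c\Pr(v)$.

For each cell $h$ of $P$, let $\omega$ be the outcome of drawing, independently:

- a sample;
- a copy $(p^z,Y^z)$ of $(p_h,Y_h)$ for each right label $z$;
- a uniform index from $1,\dots,I$.

Every outcome gives a cell $(h,\omega)$ of $P'$. It has the type of $h$, the size $\sigma_h\Pr(\omega)$, and the nonnegative matrix defined by
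$$A_{h,\omega}V=\frac1n\sum_{i=1}^n\sum_\lambda V_{v_i\lambda}\,p^{\pi_i(\lambda)}.\tag{4}$$
The index serves only to make the cells small. Taking $I$ to be a large constant times $k$ gives Statement 3. Since $n$ and the label sets are bounded, there are polynomially many cells.

Suppose that the formula is satisfiable, and take a perfect labeling. Put $V_{v\lambda}=1$ if $\lambda$ is the label of $v$, and $V_{v\lambda}=0$ otherwise. The total value of the stocks is $c$. In (4), every term of the average equals $p^{z(u)}$, where $z(u)$ is the label of $u$. Give the cell $(h,\omega)$ the defense $Y^{z(u)}$. As $\omega$ varies, the pair $(p^{z(u)},Y^{z(u)})$ has the law of $(p_h,Y_h)$. Statement 1 follows from (1).

Suppose now that the formula is not satisfiable, and let $Y$ be any defense of $P'$. Let $\nu_h$ be the law of $Y_{h,\omega}$ as $\omega$ varies. Then $B(\nu)=B(Y)$.

Choose $V$ attaining the minimum in (1), and define $t$ as in Lemma 2. The stocks have total value $ct$, so
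$$ct\le D(Y)\le\sum_h\sigma_h\max H_h.$$
Thus $t\le t_0$ for a constant $t_0$ depending only on $P$.

Let $K>0$ bound all components of all the $p_h$, and let $r$ bound their dimensions. Apply Lemma 2 to each component of $p^z/K$. For each $h$,
$$A_{h,\omega}V\le ta_h+K\eta\mathbf 1$$
except with probability at most $r(7t_0+8)/(M\eta^2)$.

Put $\varepsilon'=\varepsilon/(2\sum_h\sigma_h)$. Choose $\eta$ so that raising all prices by $K\eta$ lowers every $H_h^*$ by at most $\varepsilon'$, whatever the defense. Then choose $M$ so that the exceptional probability times $\max H_h$ is at most $\varepsilon'$ for every $h$. These choices do not depend on the formula or on $Y$. Because $H^*$ is nonnegative and nonincreasing,
$$D(Y)\ge ct+\sum_h\sigma_hE\,H_h^*(ta_h,Y_{h,\omega})-\varepsilon=F(t,\nu)-\varepsilon\ge D(\nu)-\varepsilon.$$
This is Statement 2. ∎

## V. THE OPTIMALITY OF THE METHOD

A plan with multiplier zero has all $p_h=0$. The laws of its $Y_h$ then form a divided defense with damage at most $d$ and cost $g$. So any plan that exhibits a gap has a positive multiplier, and Theorem 3 applies to it.

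*Proof of Theorem 1(b).* Choose a one-constraint $\Gamma$-problem whose values satisfy $Z>\rho Z_0$. Take an optimal plan and an $\varepsilon>0$ with $2\varepsilon<Z-\rho Z_0$. Run the supposed algorithm on $P'$.

If the formula is satisfiable, the algorithm returns a defense with $D(Y)+B(Y)\le\rho Z_0$. Otherwise every defense has $D(Y)+B(Y)\ge Z-\varepsilon$. Since $D(Y)$ is computed by a linear program, this decides the formula.

A running time of $2^{k^{1-\delta}}$ times a polynomial would decide it in time $2^{N^{1-\delta+o(1)}}$, contrary to the Exponential Time Hypothesis. ∎

*Proof of Theorem 2(b).* Take a one-constraint problem and a plan that violate admissibility. The divided defenses form a compact set on which $D$ and $B$ are continuous. Hence, for some $\varepsilon>0$, none of them satisfies both
$$D(\nu)\le\alpha d+2\varepsilon,\qquad B(\nu)\le\beta g+\varepsilon\mathbf 1.$$

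Run the supposed algorithm on $P'$ with budget $b=g$. This budget is always feasible, since one may use $Y^z$ in every cell for a fixed $z$.

If the formula is satisfiable, Statements 1 and 3 show that the output has $D(Y)\le\alpha d$ and $B(Y)\le\beta g+\varepsilon\mathbf 1$. Otherwise Statement 2 shows that no such defense exists. We conclude as before. ∎

These conclusions do not depend on letting the attacker mix. Let $\hat D(Y)$ be the best payoff of a pure attack that respects every constraint. A basic optimal mixed attack mixes in at most $k$ cells. Canceling the attacks on those cells gives
$$D(Y)-kH^{\max}\le\hat D(Y)\le D(Y).$$
Both proofs above left a spare $\varepsilon$. By Statement 3, **parts (b) of both theorems hold for pure attacks as well.** Parts (a) hold for pure attacks with an additional error of $\rho(\Gamma)kH^{\max}$ or $\alpha kH^{\max}$.

## VI. ON PARTICULAR FAMILIES OF CELLS

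The priced threshold can be read from the individual types. For each type put
$$L(p)=\min_{Y\in T}\{H^*(p,Y)+B(Y)\},$$
and let $\check L$ be the greatest convex function below $L$ on $p\ge0$. Then $\check L(p)$ is the least expectation of $L$ over random prices with mean at most $p$. It is nonincreasing, and by (2) it is polyhedral and continuous. We have
$$Z=\min_{V\ge0}\Big\{c\cdot V+\sum_h\sigma_hL_h(A_hV)\Big\},$$
and $Z_0$ is the same expression with $\check L_h$ in place of $L_h$.

**Theorem 4.** *For finite $\rho\ge1$, we have $\rho(\Gamma)\le\rho$ if and only if there is a random number $t\ge0$ such that*
$$E\,t\le\rho,\qquad E\,L(tp)\le\rho\,\check L(p)\quad\text{for all types in }\Gamma\text{ and all }p\ge0.\tag{5}$$
*Moreover, $\rho(\Gamma)=1$ if and only if every $L$ is convex.*

*Proof.* Given (5), multiply the $V$ that attains $Z_0$ by $t$ and take expectations. This gives $Z\le\rho Z_0$.

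Conversely, suppose $\rho(\Gamma)\le\rho$. Take finitely many types, with repetitions allowed, and rational columns $a_h\ge0$. The functions $L_h(ta_h)$ are constant beyond some $t_1$. For positive rational $c$ and $\sigma_h$, the resulting one-constraint problem has $Z_0\le c+\sum\sigma_h\check L_h(a_h)$. Hence
$$\min_{0\le t\le t_1}\Big\{c(t-\rho)+\sum_h\sigma_h\big[L_h(ta_h)-\rho\check L_h(a_h)\big]\Big\}\le0.$$
By continuity this holds for all nonnegative weights. The minimax theorem then supplies a law of $t$ that satisfies (5) for these finitely many pairs.

The laws on $[0,\infty)$ with mean at most $\rho$ form a weakly compact set. Each remaining condition in (5) is closed, because $L$ is bounded and continuous. So one law serves for all types and all rational $p$, and by continuity for all $p$.

If every $L$ is convex, take $t=1$. Conversely, if (5) holds with $\rho=1$, then
$$\check L(p)\ge E\,L(tp)\ge E\,\check L(tp)\ge\check L\big((Et)p\big)\ge\check L(p).$$
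If $t$ is constant, then $t\le1$ and $L(p)\le L(tp)=\check L(p)$. Otherwise, equality in Jensen's inequality for every $p$ makes $\check L$ locally affine along each open ray from the origin. Being bounded and continuous, it is constant there and equal to $\check L(0)=L(0)\ge L(p)$. In both cases $L=\check L$. ∎

Thus the method is exact when every $L$ is convex. A single nonconvex $L$ in the family rules out even a polynomial approximation scheme, unless P = NP.

Call a type *ordered* if its defenses can be arranged so that $H(X,Y)$ is nonincreasing in $Y$ for every $X$, while $B(Y)$ is nondecreasing. An *item* is the ordered type with $S=\{0,1\}$ and two defenses. The free defense concedes a payoff $v>0$ to the attack $X=1$ and nothing to $X=0$. The other defense costs 1 and concedes nothing. With pure attacks, problems made of items are the packing interdiction problems of [5] with one defense budget.

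**Theorem 5.**

*(i) The family of all types with at most $n$ defenses has $\rho(\Gamma)=n$.*

*(ii) The family of items and the family of all ordered types both have $\rho(\Gamma)=e/(e-1)$. For both families, $(\alpha,\beta)$ is admissible exactly when $1/\alpha+1/\beta\le1$.*

*Proof.* (i) The guessing game of Section II gives the lower bound. By (2), $\check L(p)$ is attained by a random pair with at most $n$ values. The likeliest value has price at most $np$ and has $H^*+B\le n\check L(p)$. So $t=n$ satisfies (5).

(ii) The upper bounds use threshold rounding as in [5], with the random threshold familiar from prize-collecting problems [23]. Given a plan and $0<\theta<1$, let $Y_h^\theta$ be the least defense for which the event $\mathcal E=\{Y_h\le Y_h^\theta\}$ has probability at least $\theta$. Then $E[p_h\mid\mathcal E]\le A_hV/\theta$. Monotonicity and convexity give
$$H_h^*(A_hV/\theta,Y_h^\theta)\le E[H_h^*(p_h,Y_h)\mid\mathcal E]\le E\,H_h^*(p_h,Y_h)/\theta.$$
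Together with the usual properties of quantiles, this yields
$$D(Y^\theta)\le\frac d\theta,\qquad B(Y^\theta)\le\frac g{1-\theta},\qquad\int_0^1B(Y^\theta)\,d\theta=g.$$
Taking $\theta=1/\alpha$ proves admissibility when $1/\alpha+1/\beta\le1$. Taking $\theta$ uniform on $[1/e,1]$ gives an expected value of $D+B$ at most $(d+g)e/(e-1)$.

For the lower bounds we use items. An item has $L(p)=\min\{1,(v-p)_+\}$, and $\check L(p)\le1-p/v$ for $p\le v$. Put $p=v/\tau$ in (5), with $\tau\ge1$, and let $v\to\infty$. We obtain $\Pr\{t<\tau\}\le\rho(1-1/\tau)$. Therefore
$$\rho\ge Et\ge1+\int_1^e\big[1-\rho(1-1/\tau)\big]d\tau=e-\rho(e-2),$$
and $\rho\ge e/(e-1)$.

Finally, let $1/\alpha+1/\beta>1$, and choose a rational $\theta$ with $1-1/\beta<\theta<1/\alpha$. Take one item of size 1, with $c=1$ and $A=\theta v$. Consider the plan with $V=1$ that leaves the item open at price $v$ with probability $\theta$, and otherwise defends it at price 0. It has $d=1$ and $g=1-\theta$.

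A divided defense costing at most $\beta g$ leaves open a share of at least $\kappa=1-\beta(1-\theta)>0$. Its damage is at least
$$\min_{t\ge0}\{t+\kappa v(1-\theta t)_+\}=\min\{\kappa v,1/\theta\}.$$
This exceeds $\alpha$ for large $v$. ∎

## VII. THE ABM/SHELTER DEPLOYMENT PROBLEM

We return to the example of [19], in its priced form. A city of population $P$ has $Y_1\ge0$ interceptors and $0\le Y_2\le P$ shelters. An attack with $X\ge0$ warheads has payoff
$$(P-Y_2)\big[1-e^{-s(X-Y_1)_+}\big].$$
In payoff units an interceptor costs $w$ and a shelter costs $w'$. The positive parameters $P,s,w,w'$ may vary among cities. Delivering a warhead to a city now consumes an arbitrary nonnegative bundle of $k$ resources, which depends on the city.

These types are not finite, so we first check that the theory applies. Put
$$\varphi(p,Q)=\sup_{x\ge0}\{Q(1-e^{-sx})-px\},\qquad\mu(p)=\min\{1,1/p\}.$$
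The function $\varphi$ is jointly convex and is nonincreasing in $p$. It is positive exactly when $p<sQ$. We have $H^*(p,Y)=[\varphi(p,P-Y_2)-pY_1]_+$. Minimizing over $Y_1$ gives
$$L(p)=\Lambda\big(p,\mu(p/w)\big),\qquad\Lambda(p,z)=\min_{0\le Q\le P}\{w'(P-Q)+z\varphi(p,Q)\}.\tag{6}$$
Without shelters, $L(p)=\varphi(p,P)\mu(p/w)$.

It never pays to buy more than $P/w$ interceptors. With this restriction $H^*$ is bounded, is uniformly continuous in $(p,Y)$, and vanishes for $p\ge sP$. The function $\check L$ is continuous, and the damage of a given defense can be computed to any fixed accuracy by tabulating the attacks. The proofs of Theorems 3, 4 and 1(b) therefore apply, with $Z_0$ an infimum and a nearly optimal plan in place of an optimal one.

For the algorithm, confine each random price to a grid. The grid consists of 0 and the powers of $1+\varepsilon$, from a price where $L\ge L(0)/(1+\varepsilon)$ up to a price where $L=0$. Evaluate $L$ to relative accuracy $\varepsilon$. Step 1 is then a linear program.

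Its value is at most $(1+O(\varepsilon))Z$. To see this, multiply an optimal $V$ by $1+\varepsilon$ and round each former cell price up to the grid. Prices below the positive grid points are replaced by 0, and prices above the grid by its top point. The numbers $t$ used below lie in $[1,2]$, so in Step 2 it suffices to try them rounded up to powers of $1+\varepsilon$.

**Theorem 6.** *For the priced deployment problem with interceptors alone,*
$$\rho(\Gamma)=\rho_*=\frac{4\sqrt e}{4\sqrt e-1}=1.1787\ldots$$
*Every constant factor above $\rho_*$ is attainable in polynomial time, and every constant factor below it is hard. With both interceptors and shelters, $\rho_*\le\rho(\Gamma)\le5/4$, and every constant factor above $5/4$ is attainable in polynomial time.*

*Proof.* The greatest convex function below $\mu$ is
$$\check\mu(p)=\begin{cases}1-p/4,&p\le2,\\1/p,&p\ge2.\end{cases}$$
We shall use the fact that a product of nonnegative, nonincreasing, convex functions of one variable is convex.

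*Case 1: interceptors alone, upper bound.* Let $t$ take values in $[1,\sqrt e]$, with
$$\Pr\{t\le\tau\}=\rho_*\Big(1-\frac1{2\tau}\Big)\qquad(1\le\tau<\sqrt e).$$
Integration gives $Et=\sqrt e-\rho_*(\sqrt e-5/4)=\rho_*$. It also gives
$$p\,E\mu(tp)=E\min\{p,1/t\}=\begin{cases}p,&p\le e^{-1/2},\\\rho_*(p-p^2/4),&e^{-1/2}\le p\le1,\\3\rho_*/4,&p\ge1.\end{cases}$$
Since $\rho_*(1-e^{-1/2}/4)=1$, we have $E\mu(tp)\le\rho_*\check\mu(p)$ in each range. Because $t\ge1$,
$$E\,L(tp)\le\rho_*\,\varphi(p,P)\,\check\mu(p/w)\le\rho_*\check L(p).$$
The last step holds because the product is convex and lies below $L$. This proves (5).

*Case 2: interceptors alone, lower bound.* Let $t$ satisfy (5). At $p=sP$ we have $\check L(p)=0$, while $L$ is positive at all smaller prices. So $t\ge1$ almost surely.

Now take $P=w=1$. Then $\check L\le\check\mu$, and $L\to\mu$ as $s\to\infty$. Putting $p=1/\tau$ in (5) gives
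$$E\min\{1,\tau/t\}\le\rho\Big(1-\frac1{4\tau}\Big)\qquad(\tau\ge1).$$
For every $t\ge1$,
$$t+\frac1t+2\int_1^{\sqrt e}\min\{1,\tau/t\}\,d\tau\ \ge\ 2\sqrt e.$$
Indeed, the left side equals $2\sqrt e$ for $t\le\sqrt e$ and equals $t+e/t$ for larger $t$. Taking expectations,
$$2\sqrt e\le\rho\Big[1+\frac34+2(\sqrt e-1)-\frac14\Big]=\rho\Big(2\sqrt e-\frac12\Big).$$
Hence $\rho\ge\rho_*$.

*Case 3: interceptors and shelters.* Shelters are useless when $w'\ge1$, so the lower bound persists.

For the upper bound, observe from (6) that $\Lambda$ is convex and nonincreasing in its first argument and nondecreasing in its second. Also $\Lambda(q,\theta z)\ge\theta\Lambda(q,z)$ for $0\le\theta\le1$.

Fix $p>0$. Put $p_1=5p/4$ and $\psi(q)=\Lambda(q,\mu(p_1/w))$. Since $\mu(q/w)\ge\mu(q/p_1)\mu(p_1/w)$, we have
$$L(q)\ge\check\mu(q/p_1)\,\psi(q)\qquad\text{for all }q\ge0.$$
The right side is convex. Therefore
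$$\check L(p)\ge\check\mu(4/5)\,\psi(p)\ge\tfrac45\psi(p_1)=\tfrac45L(5p/4).$$
So the constant $t=5/4$ satisfies (5). ∎

Case 3 gives a simple rule: solve the relaxation, raise every attacker price by one quarter, and defend each city optimally at those prices. Damage plus cost is then within $5/4$ of the global optimum, however many constraints the attacker has.

## VIII. CONCLUDING REMARKS

Three objections may be raised.

1. The thresholds are worst cases over all nonnegative resource matrices. A particular class of matrices may permit better algorithms.
2. The guarantees concern damage plus cost, or allow the budget to be exceeded. A planner may want a fixed budget and nearly optimal damage.
3. The threshold for interceptors and shelters together has only been placed between $1.178$ and $1.25$.

We answer them in order.

1. Special structure can help, as in [4] and [6]. But the hard problems are already sparse in one sense: by (4), each cell draws on a bounded number of resources, with the bound depending on the accuracy. In any given problem the method also supplies the lower bound $Z_0$, so its error can be bounded after the fact.
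2. Theorem 2 identifies the trade-offs that are possible in polynomial time. The others, down to damage factor $1+\varepsilon$ with an overrun of $l$ cells, can be attained with work geometric in $k$. Under the Exponential Time Hypothesis, nearly that much work is required. This makes precise the geometric growth that Pearsall anticipated.
3. Theorem 4 characterizes that threshold exactly, but we have not evaluated it.
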